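\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\av}{\mathsf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
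\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\qstat}{\mathrm{QSTAT}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{Tight Quantum SQ Bounds for Agnostically Learning Halfspaces\\
under Gaussian Marginals: Hardness Requires Random Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a halfspace under the Gaussian distribution on $\R^d$ to error $\opt+\eps$ has Statistical Query (SQ) complexity $d^{\Theta(1/\eps^2)}$, even when the label is a function of the example. We determine how much of this hardness survives when the queries are made to the standard quantum example $\sum_{x,y}\sqrt{\D(x,y)}\ket{x,y}$.

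Suppose that each label is the value of an arbitrary Boolean function, flipped with probability at most $\gamma$. For $\eps\ge d^{-c}$, we prove that the quantum SQ complexity is $d^{\Theta(\gamma/\eps^2)}$, up to polynomial factors. Thus the classical lower bound holds in full for unrestricted labels, while deterministic labels admit a quantum algorithm with running time $\poly(d,1/\eps)$. ReLU regression has the same two extremes. Both problems are easy if $\pr[y=1\mid x]$ is confined to any three values, and hard for any four values that lie on both sides of $1/2$.

Our construction also applies outside the SQ model. For agnostic learning of any class under the uniform distribution, quantum examples can be replaced by classical ones, at a polynomial cost in time and a constant factor in $\eps$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Problem Motivation}

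A halfspace is a function $\sign(\dotp{\bw}{\bx}+\theta)$, with $\sign(0)=1$. A ReLU is a function $\relu(\dotp{\bw}{\bx}+\theta)$, with $\relu(z)=\max\{0,z\}$. We consider the task of fitting such functions to arbitrary binary labels when $\bx$ is Gaussian. Our subject is whether the known lower bounds remain true when the data is presented in superposition.

\begin{problem}[Agnostic Halfspace Learning]\label{prob:ltf}
Let $\D$ be a distribution on $\R^d\times\{\pm1\}$ with $\bx$-marginal $\normal(\mathbf 0,\mathbf I)$. Find $h:\R^d\to\{\pm1\}$ with $\pr_\D[h(\bx)\ne y]\le\opt+\eps$, where $\opt$ is the infimum of this error over halfspaces.
\end{problem}

\begin{problem}[ReLU Regression]\label{prob:relu}
For $\D$ as above, find $h:\R^d\to\R$ with $\E_\D[(h(\bx)-y)^2]\le\opt+\eps$, where $\opt$ is the infimum of this loss over ReLUs.
\end{problem}

Polynomial regression solves Problem~\ref{prob:ltf} in time $d^{O(1/\eps^2)}$~\cite{KKMS08,DKN10}. Diakonikolas, Kane and Zarifis~\cite{DKZ20}, and independently Goel, Gollakota and Klivans~\cite{GGK20}, proved SQ lower bounds of $d^{(1/\eps)^{\Omega(1)}}$ for both problems. These were sharpened in~\cite{DKPZ21} to $d^{\Omega(1/\eps^2)}$ for halfspaces and, in our normalization, to $d^{\Omega(1/\sqrt\eps)}$ for ReLUs. Hardness for general algorithms follows from Learning with Errors (LWE)~\cite{DKR23,Tie23}.

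The constructions of~\cite{DKZ20} and~\cite{DKPZ21} differ in a respect that looks minor. In~\cite{DKZ20} the label is a function of $\bx$, and much of the proof goes into producing a \emph{Boolean-valued} function with vanishing moments. In~\cite{DKPZ21} a $[-1,1]$-valued function serves as the conditional mean of a \emph{random} label. For classical algorithms the difference is immaterial, because the coins can be tossed in advance on a fine grid. We will see that for quantum algorithms it decides the complexity of the problem.

To store an example in qubits we fix a precision $b\ge1$. Split $\R$ into $2^b$ intervals of equal Gaussian mass, numbered in increasing order by $b$-bit strings. Their products split $\R^d$ into $N=2^{bd}$ \emph{cells}, indexed by $\X=\{0,1\}^{bd}$. The cell $[\bx]$ of a Gaussian point is uniform in $\X$. A \emph{rule} is a function $p:\X\to[0,1]$. It defines the distribution $\D_p$ in which $\bx\sim\normal(\mathbf 0,\mathbf I)$ and $\pr[y=1\mid\bx]=p([\bx])$.

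\begin{definition}[Quantum Examples and the QSTAT Oracle~\cite{BJ99,AdW18,AGY20}]\label{def:qstat}
The quantum example of a rule $p$ is the state
\[
\psi_p=\frac1{\sqrt N}\sum_{u\in\X}\ket u\otimes\Big(\sqrt{p(u)}\,\ket{{+1}}+\sqrt{1-p(u)}\,\ket{{-1}}\Big).
\]
A quantum statistical query (QSQ) is a Hermitian operator $O$ with $\|O\|\le1$. The oracle $\qstat(\tau)$ answers it with a number within $\tau$ of $\bra{\psi_p}O\ket{\psi_p}$.
\end{definition}

Classical statistical queries correspond to diagonal operators $O$. General operators are much more powerful: they learn parities in polynomial time~\cite{AGY20}. Moreover, Learning Parity with Noise (LPN) and LWE both become easy when their samples are given in superposition~\cite{CSS15,GKZ19}. So neither kind of classical hardness transfers automatically, and we are led to ask:
\begin{center}
\emph{Do the SQ lower bounds for Problems~\ref{prob:ltf} and~\ref{prob:relu} extend to quantum statistical queries?}
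\end{center}

\subsection{Our Results and Techniques}

The answer depends on the \emph{flip rate} of the rule, which we define as $\max_u\min\{p(u),1-p(u)\}$. Flip rate at most $\gamma$ means that $y$ is the value of some Boolean function, flipped with a probability that may depend on the cell and is at most $\gamma$. This Boolean function is arbitrary, so $\opt$ can be near $1/2$ for every $\gamma$. Deterministic labels have $\gamma=0$, and $\gamma=1/2$ is no restriction. Unless we say otherwise, algorithms must succeed with probability $2/3$.

Our first result is the lower bound.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ with the following property. Let $0<\gamma\le1/2$, $\eps\ge d^{-c}$ and $b\ge C\log(1/\eps)$. Consider an algorithm that makes at most $2^{d^{1/4}}$ queries to $\qstat(\tau)$ and has excess error $\eps$ for every rule of flip rate at most $\gamma$.
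\begin{enumerate}[label=(\roman*)]
\item For Problem~\ref{prob:ltf} with $\eps\le c\sqrt\gamma$, we have $\tau\le d^{-c\gamma/\eps^2}$.
\item For Problem~\ref{prob:relu} with $\eps\le c\gamma$, we have $\tau\le d^{-c\sqrt{\gamma/\eps}}$.
\end{enumerate}
\end{theorem}

For constant $\gamma$, these are the bounds of~\cite{DKPZ21}, now against quantum queries. Our second result shows that the exponent in part (i) is optimal in both parameters.

\begin{theorem}\label{thm:upper}
For every $b\ge1$, $0\le\gamma\le1/2$ and $0<\eps<1/2$, there is an algorithm that solves Problems~\ref{prob:ltf} and~\ref{prob:relu} for all rules of flip rate at most $\gamma$, using $L$ queries to $\qstat(1/L)$, where
\[
L=(d/\eps)^{O(1+\gamma/\eps^2)}.
\]
It can be run in time $\poly(b,L)$ on copies of $\psi_p$, measuring one copy at a time.
\end{theorem}

In particular, both problems are solvable in time $\poly(b,d,1/\eps)$ when the labels are deterministic, or more generally when $\gamma=O(\eps^2)$. The next theorem identifies exactly which fixed sets of label probabilities allow hard instances.

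\begin{theorem}\label{thm:four}
Fix a set $P\subseteq[0,1]$ that contains a point below $1/2$ and a point above $1/2$. Restrict Problems~\ref{prob:ltf} and~\ref{prob:relu} to rules with values in $P$.
\begin{enumerate}[label=(\roman*)]
\item If $|P|\le3$, the conclusion of Theorem~\ref{thm:upper} holds with $L=\poly(d/\eps)$.
\item If $|P|\ge4$, the bounds of Theorem~\ref{thm:lower} hold with $\gamma$ replaced by a positive constant depending only on $P$.
\end{enumerate}
\end{theorem}

Our last result concerns algorithms that may measure many copies jointly, and arbitrary concept classes. Definition~\ref{def:qstat} makes sense for $\X=\{0,1\}^n$ with the uniform marginal. Here we allow concepts and hypotheses to be randomized classifiers, that is, functions $h:\X\to[-1,1]$ with error $(1-\E[yh])/2$.

\begin{theorem}\label{thm:sim}
Let $n$ be sufficiently large, let $\mathcal C$ be any concept class on $\{0,1\}^n$, and let $0<\gamma\le1/2$. Suppose that a quantum algorithm, given copies of $\psi_p$ for any rule of flip rate at most $\gamma$, agnostically learns $\mathcal C$ with excess error $\eps$ and success probability $0.9$ in time $T$, where $\max\{n,1/\eps\}\le T\le2^{n/7}$. Then a quantum algorithm running in time $\poly(T)$ agnostically learns $\mathcal C$ with excess error $18\eps/\sqrt\gamma$ from \emph{classical} examples with uniform marginal and arbitrary labels.
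\end{theorem}

\paragraph{Discussion.}
The lower bounds of~\cite{DKZ20} extend to quantum queries, with the optimal exponent for halfspaces, but no construction with deterministic labels can prove this. By contrast, the classical exponent for halfspaces is $\Theta(1/\eps^2)$ at every flip rate (Remark~\ref{rem:classical}).

Theorem~\ref{thm:sim} rules out $\poly(d,1/\eps)$-time agnostic learning of Gaussian halfspaces from quantum examples, if LWE is subexponentially hard for quantum algorithms. It does the same for parities and for halfspaces on the uniform hypercube, if LPN is hard for quantum algorithms. The latter gives a conditional negative answer to Open Problem~17 of the survey~\cite{Cha26}, when the example oracle there is understood to supply copies of $\psi_p$. Details are at the end of Section~\ref{sec:sim}.

Our learner is improper. For ReLU regression our upper and lower exponents do not match when $\gamma\gg\eps^2$, and we leave this gap open.

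\paragraph{Technical Overview.}
The loss of a hypothesis is affine in the probabilities $p(u)$, whereas interference is linear in the amplitudes $\ba(p(u))$, where $\ba(s)=(\sqrt s,\sqrt{1-s})$. The complexity is governed by how well $2s-1$ can be approximated by an affine function of $\ba(s)$ on the allowed values of $s$. At flip rate $\gamma$ the best uniform error is $\Theta(\sqrt\gamma)$.

For the lower bound, we would like to destroy the coherence between cells. The usual device is a random phase in each cell, as for pseudorandom states~\cite{JLS18}. It is not available here, since the amplitudes are nonnegative and the marginal is fixed. Instead we keep the coherence and make it uninformative. Let $s$ equal $16/25$ with probability $5/6$, and $0$ otherwise. Then
\[
\E[\ba(s)]=\E[\ba(1-s)]=(2/3,\,2/3),\qquad\text{while}\qquad \E[s]=8/15\ne7/15=\E[1-s].
\]
We encode a classical label in each cell by choosing between these two distributions. The off-diagonal blocks of the averaged state then do not depend on the labels, and a quantum query behaves like a classical one. For Theorem~\ref{thm:sim}, we observe that such a state is a fixed vector plus a sum of small independent vectors. By a central limit argument, a sum over polynomially many classical examples can take the place of the sum over all cells. This step is in the spirit of Zhandry's small-range distributions~\cite{Zha12}.

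For the upper bound, we split $\E[y\mid\bx]$ into an affine function of the amplitudes and a remainder of size at most $\sqrt\gamma$. Polynomials of degree $O(\gamma/\eps^2)$ suffice for the remainder. For the affine part we use the fact that a halfspace is close to a function of low rank across every cut of the coordinates into a prefix and a suffix. Correlations with such functions can be detected by the sweep used in tomography of matrix product states~\cite{CPF+10}, whose agnostic version is due to~\cite{BBK+25}. We combine the two parts by a boosting argument of the kind used in~\cite{TTV09,Fel10,GHK+23}. We maintain a separate, separately clipped predictor for each part, which is what yields the exponent $\gamma/\eps^2$.

\paragraph{Related Work.}
Arunachalam and de Wolf~\cite{AdW18} showed that quantum examples save at most a constant factor in the distribution-free \emph{sample} complexity of agnostic learning. The closest work on \emph{time} complexity is that of Caro et al.~\cite{CHI+24}. They learn parities and Fourier-sparse functions agnostically from quantum examples when the labels are deterministic. For random labels they introduce a different example state, because it was not known how to use the standard one. Theorem~\ref{thm:sim} shows that some such change is necessary if LPN is hard for quantum algorithms.

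QSQ lower bounds for classes such as quadratic forms over $\mathbb F_2$ appear in~\cite{AHS23}. Under Gaussian marginals, quantum algorithms are known for periodic neurons~\cite{LGM25} and for halfspaces~\cite{KNdW26} when the labels come from the class. With classical membership queries, \cite{DKK+24} agnostically learn Gaussian halfspaces in time $\poly(d)2^{\poly(1/\eps)}$. Our lower bounds do not apply to oracles that return the label at a cell of the learner's choice.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
For functions on $\R^d$, inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ are taken under $\normal(\mathbf 0,\mathbf I)$. A function $\varphi$ on $\X$ is identified with $\bx\mapsto\varphi([\bx])$ and with the vector $N^{-1/2}\sum_u\varphi(u)\ket u$. These identifications preserve inner products, and the constant function $\one$ is the uniform superposition. We write $\ba(s)=(\sqrt s,\sqrt{1-s})$. Any two convex combinations of such vectors are at distance at most $\sqrt2$. The map $\clip_r$ is the projection of $\R$ onto $[-r,r]$.

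\paragraph{Discretization.}
Let $\av_b$ be the operator that replaces a function by its Gaussian average on each cell. It is an orthogonal projection, it contracts $L^1$, and it acts on each coordinate separately.

\begin{lemma}\label{lem:disc}
If $\sigma$ is a halfspace, or $\sigma(\bx)=\relu(\dotp\bv\bx)$ with $\|\bv\|=1$, then $\|\sigma-\av_b\sigma\|_1=O(2^{-b/6})$.
\end{lemma}

\begin{proof}
Let $\bx'$ be a fresh Gaussian point conditioned on $[\bx']=[\bx]$. Then $\|\sigma-\av_b\sigma\|_1\le\E|\sigma(\bx)-\sigma(\bx')|$. The coordinates of $\bx-\bx'$ are independent and symmetric, with a common variance $\Delta$. Hence $\E\dotp\bv{\bx-\bx'}^2=\Delta$ for every unit $\bv$. The bounded intervals have total length $O(\sqrt b)$, so they contribute $O(b2^{-b})$ to $\Delta$. The two unbounded ones contribute $O(2^{-b/2})$ by Cauchy--Schwarz. Thus $\Delta=O(2^{-b/2})$, which settles the case of the ReLU. For a halfspace, Gaussian anti-concentration and Chebyshev's inequality give $\pr[\sigma(\bx)\ne\sigma(\bx')]\le s+\Delta/s^2$ for every $s>0$. Take $s=\Delta^{1/3}$.
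\end{proof}

\paragraph{Polynomial Approximation.}
We use two known facts. Part (i) of the first is from~\cite{DKN10}, with the $L^2$ bound recorded in~\cite[Theorem~3.2]{TV26}. Part (ii) is from~\cite{KKMS08,KOS08}.

\begin{fact}\label{fact:approx}
Let $\sigma(z)=\sign(z+\theta)$ and $k\ge1$. The following hold with absolute implied constants.
\begin{enumerate}[label=(\roman*)]
\item Some polynomial $Q$ of degree at most $k$ has $\|\sigma-Q\|_1=O(k^{-1/2})$ and $\|Q\|_2=O(1)$.
\item Some polynomial $Q$ of degree at most $k$ has $\|\sigma-Q\|_2=O(k^{-1/4})$.
\end{enumerate}
\end{fact}

The second fact is the dual form of the $L^1$ degree lower bounds for $\sign$ and $\relu$; see~\cite{Gan02,DKPZ21}.

\begin{fact}\label{fact:hard}
There is a constant $c_0\in(0,1)$ such that for every $k\ge1$ there are $f_1,f_2:\R\to[-1,1]$, both orthogonal under $\normal(0,1)$ to all polynomials of degree less than $k$, with $\dotp{f_1}{\sign}\ge c_0/\sqrt k$ and $\dotp{f_2}{\relu}\ge c_0/k$.
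\end{fact}

\section{QSQ Lower Bounds for Halfspaces and ReLUs}\label{sec:lower}

This section proves Theorem~\ref{thm:lower} and Theorem~\ref{thm:four}(ii). Both rest on the following object.

\begin{definition}[Hiding Pair]
A \emph{hiding pair with gap $\kappa>0$} is a pair $(\nu_{+},\nu_{-})$ of finitely supported distributions on $[0,1]$ such that
\[
\E_{s\sim\nu_+}[\ba(s)]=\E_{s\sim\nu_-}[\ba(s)]\qquad\text{and}\qquad\E_{s\sim\nu_\pm}[2s-1]=\pm\kappa .
\]
We denote the common mean amplitude by $\bar\ba$.
\end{definition}

\begin{proposition}\label{prop:lower}
There are constants $c,C>0$ with the following property. Suppose that $P$ supports a hiding pair with gap $\kappa$. Let $\eps\ge d^{-c}$ and $b\ge C\log(1/\eps)$. Consider an algorithm that makes at most $2^{d^{1/4}}$ queries to $\qstat(\tau)$ and has excess error $\eps$ for every rule with values in $P$. For Problem~\ref{prob:ltf} with $\eps\le c\kappa$, we have $\tau\le d^{-c\kappa^2/\eps^2}$. For Problem~\ref{prob:relu} with $\eps\le c\kappa^2$, we have $\tau\le d^{-c\kappa/\sqrt\eps}$.
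\end{proposition}

\begin{proposition}\label{prop:pairs}
\begin{enumerate}[label=(\roman*)]
\item For $0<\gamma\le1/2$, the set $[0,\gamma]\cup[1-\gamma,1]$ supports a hiding pair with gap at least $\sqrt\gamma/9$.
\item Any four distinct points of $[0,1]$, of which at least one is below $1/2$ and at least one is above $1/2$, support a hiding pair.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:four}(ii)]
Apply Proposition~\ref{prop:lower} to the pairs from parts (i) and (ii) of Proposition~\ref{prop:pairs} respectively, and decrease $c$ by a constant factor. In the second case $\kappa^2$ plays the role of $\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Fix the hiding pair. For $t:\X\to[-1,1]$, let $\cR_t$ be the distribution on rules under which the values $p(u)$ are independent and
\[
p(u)\sim\frac{1+t(u)}2\,\nu_++\frac{1-t(u)}2\,\nu_- .
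\]
Then $\E[\ba(p(u))]=\bar\ba$ and $\E[2p(u)-1]=\kappa t(u)$ for every $u$. Consequently, for a fixed $h$ with $\|h\|_2\le1$ and for $p\sim\cR_t$,
\begin{equation}\label{eq:corr}
\E_{\D_p}[yh(\bx)]=\dotp{2p-1}{\av_bh}\quad\text{has mean }\kappa\dotp t{\av_bh}\text{ and variance at most }1/N .
\end{equation}
The key lemma says that every quantum query behaves in the same way.

\begin{lemma}\label{lem:query}
For every query $O$ there are a number $z_O$ and a function $\varphi_O:\X\to[-1,1]$, neither depending on $t$, such that for $p\sim\cR_t$ the value $\bra{\psi_p}O\ket{\psi_p}$ has mean $z_O+\dotp t{\varphi_O}$ and variance at most $12/N$.
\end{lemma}

\begin{proof}
View $\psi_p\psi_p^\top$ as an $N\times N$ array of $2\times2$ blocks. For $u\ne u'$, independence shows that block $(u,u')$ has mean $\bar\ba\bar\ba^\top/N$, whatever $t$ is. Block $(u,u)$ has mean $(M_++t(u)M_-)/N$, where
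\[
M_\pm=\tfrac12\Big(\E_{\nu_+}[\ba\ba^\top]\pm\E_{\nu_-}[\ba\ba^\top]\Big).
\]
This gives the formula for the mean with $\varphi_O(u)=\tr(O_{uu}M_-)$. Since $M_-$ has trace norm at most $1$, we have $|\varphi_O|\le1$.

For the variance, resample one value $p(u)$. This changes $\psi_p$ by a vector that is supported on block $u$ and has norm at most $\sqrt{2/N}$. The value of the query changes by at most $2\sqrt{2/N}\,\|(O\psi_p)_u\|+2/N$. By the Efron--Stein inequality, the variance is at most
\[
\frac12\,\E\sum_u\Big(\frac{16}N\|(O\psi_p)_u\|^2+\frac8{N^2}\Big)\le\frac{12}N.\qedhere
\]
\end{proof}

We now choose $t$ by the hidden-direction construction of~\cite{DKS17,DKZ20}. There is a set $S$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Indeed, two random vectors in $\{\pm d^{-1/2}\}^d$ violate this condition with probability at most $2e^{-\sqrt d/2}$. The following counting argument is standard~\cite{Szo09}.

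\begin{lemma}\label{lem:count}
Let $d\ge64$, $k\ge10$ and $\tau_0=d^{-k/10}$. Let $f:\R\to[-1,1]$ be orthogonal to all polynomials of degree less than $k$, and put $F_\bv(\bx)=f(\dotp\bv\bx)$. If $\|\varphi\|_2\le1$, then $|\dotp{F_\bv}\varphi|>\tau_0/2$ for at most $8/\tau_0^2$ vectors $\bv\in S$.
\end{lemma}

\begin{proof}
Let $\hat f_j$ be the Hermite coefficients of $f$. For distinct $\bv,\bw\in S$,
\[
|\dotp{F_\bv}{F_\bw}|=\Big|\sum_{j\ge k}\hat f_j^2\dotp\bv\bw^j\Big|\le d^{-k/4}\le\tau_0^2/8 .
\]
Suppose that $\ell$ vectors satisfy the stated inequality. Sum their functions $F_\bv$, each multiplied by the sign of its correlation with $\varphi$. Cauchy--Schwarz gives $\ell^2\tau_0^2/4\le\ell+\ell^2\tau_0^2/8$, so $\ell\le8/\tau_0^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For halfspaces, let $k=\lfloor(c_0\kappa/(6\eps))^2\rfloor$, $f=f_1$ and $\sigma_\bv(\bx)=\sign(\dotp\bv\bx)$. For ReLUs, let $k=\lfloor c_0\kappa/(4\sqrt\eps)\rfloor$, $f=f_2$ and $\sigma_\bv(\bx)=\relu(\dotp\bv\bx)$. Here $f_1,f_2$ come from Fact~\ref{fact:hard}. Thus $\kappa\dotp{F_\bv}{\sigma_\bv}$ is at least $6\eps$ in the first case and at least $4\sqrt\eps$ in the second. If $c$ is small enough, then $d$ exceeds any desired constant, $10\le k\le d^{1/4}$, and $\tau_0=d^{-k/10}\le\eps$. If $C$ is large enough, Lemma~\ref{lem:disc} gives $\|\sigma_\bv-\av_b\sigma_\bv\|_1\le\eps$. It suffices to rule out $\tau\ge\tau_0$.

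Fix the coins of the algorithm and answer each query $O$ by $z_O$. This determines queries $O_1,\dots,O_m$ and an output $h$. We may assume $|h|\le1$, since clipping does not increase the loss. Now draw $\bv$ uniformly from $S$ and $p\sim\cR_t$ with $t=\av_bF_\bv$. Note that $\dotp t\varphi=\dotp{F_\bv}\varphi$ for every function $\varphi$ on $\X$.

Apply Lemma~\ref{lem:count} to $\varphi_{O_1},\dots,\varphi_{O_m}$ and $\av_bh$. Then apply Chebyshev's inequality with deviation $\tau_0/2$, using Lemma~\ref{lem:query} and~\eqref{eq:corr}. Except with probability
\[
\frac{m+2}{\tau_0^2}\Big(\frac8{|S|}+\frac{48}N\Big)\le\frac1{10},
\]
every answer $z_{O_i}$ is valid for $\qstat(\tau)$, and
\[
\E_{\D_p}[yh]\le\eps,\qquad\E_{\D_p}[y\sigma_\bv]\ge\kappa\dotp{F_\bv}{\sigma_\bv}-2\eps .
\]
The probability bound uses $m\le2^{d^{1/4}}$, $\tau_0^{-2}\le d^{d^{1/4}}$ and $N\ge2^d$.

On this event the algorithm fails. For halfspaces, $\E[y\sigma_\bv]-\E[yh]\ge3\eps$, so the excess error is at least $3\eps/2$. For ReLUs, $\E[y\sigma_\bv]\ge2\sqrt\eps$ and $\E[\sigma_\bv^2]=1/2$. So the ReLU $4\sqrt\eps\,\sigma_\bv$ has loss at most $1-8\eps$, while $h$ has loss at least $1-2\eps$.

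Finally, consider the oracle that answers $z_O$ whenever this is valid. By averaging over the coins, there is a fixed rule with values in $P$ on which the algorithm fails against this oracle with probability at least $9/10$.
\end{proof}

\begin{remark}\label{rem:classical}
The equality of the mean amplitudes was used only for the off-diagonal blocks. For classical queries the proof therefore works with $\nu_+,\nu_-$ the point masses at $1$ and $0$, and $\kappa=1$. It recovers the bounds of~\cite{DKPZ21} with deterministic labels.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:pairs}}

For part (i), put $\lambda=\gamma/5\le1/10$ and $r=\sqrt{1-\lambda}-\sqrt\lambda\ge0.63$. Let $\nu_+$ give mass $1/(1+r)$ to $1-\lambda$ and mass $r/(1+r)$ to $0$. Let $\nu_-$ be its image under $s\mapsto1-s$. The difference $\sqrt s-\sqrt{1-s}$ equals $r$ at the first atom and $-1$ at the second, so its mean under $\nu_+$ is zero. Thus the two coordinates of $\E_{\nu_+}[\ba]$ are equal. Passing to $\nu_-$ swaps them, so the mean amplitudes agree. Since $1-2\lambda=r(\sqrt{1-\lambda}+\sqrt\lambda)$, the gap is
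\[
\frac{1-2\lambda-r}{1+r}=\frac r{1+r}\big(\sqrt{1-\lambda}+\sqrt\lambda-1\big)\ge0.38\,(\sqrt\lambda-\lambda)\ge\frac{\sqrt\lambda}4\ge\frac{\sqrt\gamma}9 .
\]

For part (ii), write the points as $s_j=\cos^2\theta_j$, with distinct $\theta_j\in[0,\pi/2]$. We claim that the four vectors
\[
(1,\ \ba(s_j),\ 2s_j-1)=(1,\ \cos\theta_j,\ \sin\theta_j,\ \cos2\theta_j)
\]
form a basis of $\R^4$. Suppose that $\alpha_0+\alpha_1\cos\theta+\alpha_2\sin\theta+\alpha_3\cos2\theta$ vanishes at every $\theta_j$. If $\alpha_3\ne0$, multiplying by $e^{2i\theta}$ gives a quartic in $e^{i\theta}$ whose leading and constant coefficients both equal $\alpha_3/2$. The product of its four roots is then $1$. This is impossible, since $0<\sum_j\theta_j<2\pi$. So $\alpha_3=0$. A line meets a circle in at most two points, so the other coefficients vanish as well. This proves the claim.

Hence some signed measure $\mu$ on the four points integrates $(1,\ba(s),2s-1)$ to $(0,0,0,1)$. Since the points lie on both sides of $1/2$, there is a distribution $\nu_0$ with mean $1/2$ that gives each of them positive mass. For small enough $\kappa>0$, the measures $\nu_\pm=\nu_0\pm\kappa\mu$ form a hiding pair with gap $\kappa$. \qed

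\section{The Matching Upper Bound}\label{sec:upper}

This section proves Theorem~\ref{thm:upper} and Theorem~\ref{thm:four}(i). They are special cases of the following statement.

\begin{proposition}\label{prop:upper}
Suppose that we are given $\alpha=(\alpha_0,\alpha_1,\alpha_2)\in\R^3$ and $\kappa\in[0,1]$ such that every value $s$ of the rule satisfies
\begin{equation}\label{eq:affine}
\big|(2s-1)-(\alpha_0+\alpha_1\sqrt s+\alpha_2\sqrt{1-s})\big|\le\kappa .
\end{equation}
Then the conclusion of Theorem~\ref{thm:upper} holds with $L=(1+\|\alpha\|)^{O(1)}(d/\eps)^{O(1+\kappa^2/\eps^2)}$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:four}(i)]
For every $s\in[0,1]$,
\[
\big|(2s-1)-(\sqrt s-\sqrt{1-s})\big|=\big|\sqrt s-\sqrt{1-s}\big|\,\big(\sqrt s+\sqrt{1-s}-1\big)\le\sqrt{\min\{s,1-s\}} .
\]
So at flip rate $\gamma$, condition~\eqref{eq:affine} holds with $\alpha=(0,1,-1)$ and $\kappa=\sqrt\gamma$. If $|P|\le3$, the vectors $\ba(s)$ for $s\in P$ are at most three distinct points of a circle, so they are affinely independent. Then~\eqref{eq:affine} holds with $\kappa=0$ for some $\alpha$ that depends only on $P$.
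\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

We obtain excess error $O(\eps)$, which suffices after rescaling $\eps$. Arithmetic and circuit synthesis are carried out to polynomially many bits, and we do not track the resulting rounding errors.

We first pass to coarser cells. Choose $b_0=O(\log(1/\eps))$ so that the error in Lemma~\ref{lem:disc} is at most $\eps$. We may assume $b\ge b_0$, because appending qubits in uniform superposition refines the cells. Put $\av=\av_{b_0}$ and $q=2^{b_0}$, and let $\cH=(\R^q)^{\otimes d}$ be the range of $\av$. Define
\[
a_1=\av\sqrt p,\qquad a_2=\av\sqrt{1-p},\qquad\bar\psi=a_1\otimes\ket{{+1}}+a_2\otimes\ket{{-1}} .
\]
The vector $\bar\psi$ is obtained from $\psi_p$ by projecting the last $b-b_0$ qubits of each coordinate onto the uniform superposition. Hence $\|\bar\psi\|\le1$, and any query to $\bar\psi$ can be made as a query to $\psi_p$. By~\eqref{eq:affine},
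\[
g:=\av(2p-1)=g_1+g_2,\qquad g_1=\alpha_0+\alpha_1a_1+\alpha_2a_2,\qquad|g_2|\le\kappa,\qquad|g_1|\le2 .
\]

For $\varphi\in\cH$, let $\varphi^{(i)}$ be the $q^i\times q^{d-i}$ matrix obtained by reshaping the vector $\varphi$. Its Frobenius norm is $\|\varphi\|_2$. We say that $\varphi$ has \emph{cut rank} at most $r$ if every $\varphi^{(i)}$ has rank at most $r$. If $Q$ is a polynomial of degree at most $K$, then $\av[Q(\dotp\bv\bx)]$ has cut rank at most $K+1$. To see this, expand $Q(z+z')=\sum_{j\le K}z^jQ_j(z')$, where $z$ and $z'$ are the contributions of the two groups of coordinates, and recall that $\av$ acts on each coordinate separately.

The only non-classical queries occur in the following lemma, which we prove in Section~\ref{ssec:sweep}.

\begin{lemma}\label{lem:sweep}
Suppose that we are given $r\ge1$, $\delta\in(0,1)$, and a classical circuit for a function $h_1\in\cH$ with $|h_1|\le2$. Let $L_0=dqr(1+\|\alpha\|)/\delta$. With $\poly(L_0)$ queries of tolerance $1/\poly(L_0)$, an algorithm does one of the following.
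\begin{enumerate}[label=(\alph*)]
\item It outputs a circuit of size $\poly(L_0)$ for some $\xi\in\cH$ with $\|\xi\|_2=1$ and $\dotp{g_1-h_1}\xi\ge\delta$.
\item It correctly reports that $|\dotp{g_1-h_1}\varphi|\le4\delta\|\varphi\|_2$ for all $\varphi\in\cH$ of cut rank at most $r$.
\end{enumerate}
Each query is the expected outcome of a circuit of size $\poly(b,L_0)$ acting on one copy of $\psi_p$. The running time is polynomial in $b$, $L_0$, the size of the circuit for $h_1$, and the logarithm of the inverse failure probability.
\end{lemma}

Set
\[
k=\max\{1,\lceil\kappa^2/\eps^2\rceil\},\qquad K=\lceil\eps^{-4}\rceil\ge k,\qquad r=K+1,\qquad\delta=\eps(d+1)^{-k}.
\]
Let $\mathcal T$ consist of the functions $\av H$, where $H$ is a normalized multivariate Hermite polynomial of degree at most $k$. There are at most $(d+1)^k$ of them. Each is a product of at most $k$ univariate functions of norm at most $1$ on $q$ equally likely points. So each has norm at most $1$ and is bounded by $q^{k/2}$.

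The algorithm starts with $h_1=h_2=0$ and repeats the following round, in which $h=h_1+h_2$.
\begin{enumerate}
\item Run Lemma~\ref{lem:sweep}. If it returns $\xi$, set $h_1\leftarrow\clip_2(h_1+\delta\xi)$ and begin a new round.
\item For every $\xi$ such that $\xi$ or $-\xi$ lies in $\mathcal T\cup\{h/3,\sign(h)\}$, estimate $\dotp{g-h}\xi=\E[(y-h)\xi]$ to within $\delta$ by a classical query. If some estimate is at least $3\delta$, use that $\xi$ to set
\[
h_1\leftarrow\clip_2(h_1+\delta\xi),\qquad h_2\leftarrow\clip_\kappa(h_2+\delta\xi),
\]
and begin a new round.
\item Otherwise stop. Output $\sign(h)$ for Problem~\ref{prob:ltf} and $h$ for Problem~\ref{prob:relu}.
\end{enumerate}

\paragraph{Running time.}
The potential $\|g_1-h_1\|_2^2+\|g_2-h_2\|_2^2$ is initially at most $5$. Clipping does not increase it, since $|g_1|\le2$ and $|g_2|\le\kappa$. Every $\xi$ used has norm at most $1$. So an update in Step~1 lowers the potential by at least $2\delta^2-\delta^2$. An update in Step~2 lowers it by at least $2\delta\dotp{g-h}\xi-2\delta^2\ge2\delta^2$. Hence there are at most $5/\delta^2$ updates, and each one appends $\poly(L_0)$ gates to the circuit for $(h_1,h_2)$. This gives the claimed bound on $L$. With copies of $\psi_p$ in place of the oracle, we answer each query by averaging $\poly(L)$ single-copy measurements.

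\paragraph{Correctness.}
When the algorithm stops, conclusion (b) of Lemma~\ref{lem:sweep} holds, and $|\dotp{g-h}\xi|\le4\delta$ for every $\xi$ tested in Step~2. We claim that
\begin{equation}\label{eq:multi}
|\E[(y-h)\sigma]|=O(\eps)\qquad\text{for every halfspace }\sigma .
\end{equation}
Since $|y-h|\le4$ and $\|\sigma-\av\sigma\|_1\le\eps$, it suffices to bound $\dotp{g-h}{\av\sigma}$. Write $\sigma=\sign(\dotp\bv\bx+\theta)$ with $\|\bv\|=1$. Let $Q_1$ be given by Fact~\ref{fact:approx}(i) with degree $k$, and $Q_2$ by Fact~\ref{fact:approx}(ii) with degree $K$. (If $\sigma$ is constant, take $Q_1=Q_2=\sigma$.) Put $\varphi_j=\av[Q_j(\dotp\bv\bx)]$. Then
\begin{align*}
\dotp{g-h}{\av\sigma}={}&\dotp{g-h}{\varphi_1}+\dotp{g_2-h_2}{\av\sigma-\varphi_1}\\
&+\dotp{g_1-h_1}{\varphi_2-\varphi_1}+\dotp{g_1-h_1}{\av\sigma-\varphi_2}.
\end{align*}
We bound the absolute values of the four terms in turn.
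\begin{itemize}
\item The function $\varphi_1$ is a combination of the members of $\mathcal T$ with coefficients $O(1)$. So the first term is $O((d+1)^k\delta)=O(\eps)$.
\item The second is at most $2\kappa\|\av\sigma-\varphi_1\|_1=O(\kappa/\sqrt k)=O(\eps)$.
\item The function $\varphi_2-\varphi_1$ has cut rank at most $r$ and norm $O(1)$. So the third is $O(\delta)$.
\item The fourth is at most $4\|\av\sigma-\varphi_2\|_2=O(K^{-1/4})=O(\eps)$.
\end{itemize}
This proves~\eqref{eq:multi}.

For Problem~\ref{prob:ltf}, combine~\eqref{eq:multi} with the test $\sign(h)$. For every halfspace $\sigma$,
\[
\E[y\sigma]\le\E[h\sigma]+O(\eps)\le\E[h\,\sign(h)]+O(\eps)\le\E[y\,\sign(h)]+O(\eps).
\]

For Problem~\ref{prob:relu}, take any ReLU and truncate it at $1$, which does not increase its loss. The result is
\[
\chi(\bx)=\int_0^1\frac{1+\sign(\dotp\bw\bx+\theta-s)}2\,\mathrm ds ,
\]
an average of halfspaces. By~\eqref{eq:multi} and the test $h/3$,
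\[
\E[(y-\chi)^2]-\E[(y-h)^2]\ge2\,\E[(y-h)(h-\chi)]\ge-O(\eps).
\]
This completes the proof of Proposition~\ref{prop:upper}. \qed

\subsection{Proof of Lemma~\ref{lem:sweep}}\label{ssec:sweep}

Put $R=g_1-h_1$ and $\alpha_3=|\alpha_0|+2$, and let $a_3=(\alpha_0-h_1)/\alpha_3$. This is a known function with $|a_3|\le1$, and $R=\sum_{j=1}^3\alpha_ja_j$. Define
\[
B^2=\alpha_1^2+\alpha_2^2+\alpha_3^2,\qquad\eta=\frac{\delta^2}{3rd^2B^2},\qquad\rho_i=\sum_{j=1}^3a_j^{(i)}\big(a_j^{(i)}\big)^\top .
\]
Each $\rho_i$ is a positive semidefinite operator on $(\R^q)^{\otimes i}$ with trace at most $2$.

\paragraph{The sweep.}
We construct subspaces $V_i\subseteq(\R^q)^{\otimes i}$, with orthonormal bases, starting from $V_0=\R$. Given $V_{i-1}$, estimate the compression of $\rho_i$ to $V_{i-1}\otimes\R^q$ by a symmetric matrix, to within $\eta$ in operator norm. Let $V_i$ be spanned by the eigenvectors of the estimate with eigenvalue at least $2\eta$, and $W_i$ by the remaining ones. A unit vector $e$ has $e^\top\rho_ie\ge\eta$ if $e\in V_i$, and $e^\top\rho_ie\le3\eta$ if $e\in W_i$. In particular, $\dim V_i\le2/\eta$.

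Let $\Pi$ be the orthogonal projection onto $V_d$. Telescoping gives $I-\Pi=\sum_{i=1}^d\Pi_{W_i}\otimes I$. For a unit vector $e\in W_i$, Cauchy--Schwarz gives $\|e^\top R^{(i)}\|\le B(e^\top\rho_ie)^{1/2}$. Hence $\Pi_{W_i}R^{(i)}$ has operator norm at most $B\sqrt{3\eta}$. If $\varphi$ has cut rank at most $r$, then $\varphi^{(i)}$ has trace norm at most $\sqrt r\|\varphi\|_2$. By the duality of these two norms,
\begin{equation}\label{eq:sweep}
|\dotp{R-\Pi R}\varphi|\le dB\sqrt{3\eta r}\,\|\varphi\|_2=\delta\|\varphi\|_2 .
\end{equation}

Next, estimate the coordinates of $\Pi R$ in the basis of $V_d$, obtaining $G\in V_d$ with $\|G-\Pi R\|_2\le\delta$. If $\|G\|_2\ge2\delta$, output $\xi=G/\|G\|_2$. It satisfies $\dotp R\xi=\dotp{\Pi R}\xi\ge\|G\|_2-\delta\ge\delta$. Otherwise $\|\Pi R\|_2\le3\delta$, and~\eqref{eq:sweep} gives conclusion (b).

\paragraph{The estimates.}
Every basis vector above is a matrix product state of bond dimension at most $2/\eta$. It can therefore be evaluated by a classical circuit of size $\poly(L_0)$, and prepared by a quantum circuit of that size~\cite{SSV+05}. We need $\poly(L_0)$ numbers, each to accuracy $1/\poly(L_0)$. They are of two kinds.

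The first kind is $e^\top\rho_ie'$, for basis vectors $e,e'$ of $V_{i-1}\otimes\R^q$. The terms $j=1,2$ together equal the value on $\bar\psi$ of the query $\frac12(ee'^\top+e'e^\top)\otimes I$. The term $j=3$ equals $\E[e(u)a_3(u,w)a_3(u',w)e'(u')]$, for independent uniform prefixes $u,u'$ and suffix $w$. This random variable has second moment at most $1$, so we estimate its mean by classical sampling, without any query.

The second kind is $\dotp{a_j}e$, for a basis vector $e$ of $V_d$. For $j=3$ we again sample classically. For $j=1,2$ the number has the form $\dotp\zeta{\bar\psi}$ with $\zeta=e\otimes\ket{{\pm1}}$. Let $\omega=\one\otimes(\ket{{+1}}+\ket{{-1}})/\sqrt2$. Since $\sqrt s+\sqrt{1-s}\ge1$, we have $\dotp\omega{\bar\psi}\ge1/\sqrt2$. The queries $\omega\omega^\top$ and $\frac12(\zeta\omega^\top+\omega\zeta^\top)$ have values $\dotp\omega{\bar\psi}^2$ and $\dotp\omega{\bar\psi}\dotp\zeta{\bar\psi}$. Together they determine $\dotp\zeta{\bar\psi}$ to within a constant multiple of the tolerance.

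Finally, each query to $\psi_p$ used here is the Hermitian part of an operator $U\Pi_0U'$. The unitaries $U,U'$ are state-preparation circuits or their inverses, and $\Pi_0$ projects a set of qubits onto $\ket{0\cdots0}$. Since $\Pi_0$ is the average of the unitaries $I$ and $2\Pi_0-I$, a Hadamard test on one copy of $\psi_p$ produces a $\pm1$ outcome whose mean is the value of the query. \qed

\section{Replacing Quantum Examples by Classical Examples}\label{sec:sim}

This section proves Theorem~\ref{thm:sim}. Here $\X=\{0,1\}^n$ and $N=2^n$. Fix a hiding pair and a function $t:\X\to[-1,1]$. Let $(u_1,y_1),\dots,(u_M,y_M)$ be independent classical examples, with $u_i$ uniform and $\E[y_i\mid u_i]=t(u_i)$. Draw $s_i$ from $\nu_+$ or $\nu_-$ according to the sign of $y_i$, and form the vector
\begin{equation}\label{eq:Z}
Z=\one\otimes\bar\ba+\frac1{\sqrt M}\sum_{i=1}^M\ket{u_i}\otimes\big(\ba(s_i)-\bar\ba\big).
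\end{equation}

\begin{proposition}\label{prop:sim}
If $M\le N/100$, then $\|Z\|\ge1/2$ always. Moreover, no measurement distinguishes $T$ copies of $Z/\|Z\|$ from $T$ copies of $\psi_p$, for $p\sim\cR_t$, with advantage more than $O(T^3/\sqrt M)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Use the hiding pair of Proposition~\ref{prop:pairs}(i), whose gap is $\kappa\ge\sqrt\gamma/9$. Let $t$ be the conditional mean of the classical labels. Take $M=\lceil C'T^6\rceil$ for a large constant $C'$; then $M\le N/100$ for large $n$. The new learner draws $M$ classical examples, forms $Z$, and runs the given learner on copies of $Z/\|Z\|$. The vector $Z$ is the sum of an explicit product vector and an explicit vector with at most $2M$ nonzero entries, and $\|Z\|\ge1/2$. So these copies can be prepared in time $\poly(T)$ with negligible error.

Call a hypothesis $h$ \emph{good} if $\dotp th\ge\sup_{\sigma\in\mathcal C}\dotp t\sigma-4\eps/\kappa$. A good hypothesis has excess error at most $2\eps/\kappa\le18\eps/\sqrt\gamma$ on the classical distribution. The set of good hypotheses depends only on $t$. By Proposition~\ref{prop:sim}, it therefore suffices to show that the given learner outputs a good hypothesis with probability at least $0.8$ when run on $\psi_p$ with $p\sim\cR_t$.

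Fix $\sigma\in\mathcal C$ whose correlation with $t$ is within $\eps$ of the supremum. The learner has at most $2^{T+1}$ possible outputs. For any fixed $h:\X\to[-1,1]$, Hoeffding's inequality gives
\[
\pr\big[\,|\dotp{2p-1}h-\kappa\dotp th|>\eps/2\,\big]\le2e^{-N\eps^2/8}.
\]
Since $N\eps^2\ge T^5$, with probability at least $0.9$ no such deviation occurs for $\sigma$ or for any possible output. With probability at least $0.9$, the output $h$ satisfies $\dotp{2p-1}h\ge\dotp{2p-1}\sigma-2\eps$. When both events hold, $\kappa\dotp th\ge\kappa\dotp t\sigma-3\eps$, so $h$ is good.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sim}}

The inner product of $Z$ with the unit vector $\one\otimes(1,1)/\sqrt2$ is at least $1/\sqrt2-\sqrt{2M/N}\ge1/2$. This proves the first claim.

For the second, write
\begin{equation}\label{eq:psi}
\psi_p=\one\otimes\bar\ba+\frac1{\sqrt N}\sum_{u\in\X}\ket u\otimes\big(\ba(p(u))-\bar\ba\big).
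\end{equation}
In each of~\eqref{eq:Z} and~\eqref{eq:psi} the summands are independent vectors in $\R^{2N}$. They have mean zero because the pair is hiding. Given $u_i=u$, the variable $s_i$ has the law of $p(u)$. Hence the two sums have the same covariance,
\[
\Sigma=\frac1N\sum_u\ket u\bra u\otimes\mathrm{Cov}\big(\ba(p(u))\big).
\]

Let $0\preceq\Lambda\preceq I$ be the accepting operator of a measurement on $T$ copies. Fix a smooth function $\beta:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. For $z\in\R^{2N}$, put $\hat z=z/\|z\|$ and
\[
\Theta(z)=\beta(\|z\|)\,\bra{\hat z^{\otimes T}}\Lambda\ket{\hat z^{\otimes T}},\qquad\Theta(0)=0 .
\]
The two acceptance probabilities are $\E\Theta(Z)$ and $\E\Theta(\psi_p)$. On $\|z\|\ge1/4$, the first three derivatives of $\hat z$ and of $\beta(\|z\|)$ in any unit direction are bounded by an absolute constant. Apply the product rule to the $2T$ occurrences of the unit vector $\hat z$. It shows that the third derivative of $\Theta$ in any unit direction is $O(T^3)$ everywhere.

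We now use Lindeberg's replacement argument. Let $X_1,\dots,X_m$ be independent centered vectors with $\|X_j\|\le\sqrt{2/m}$. Let $G_1,\dots,G_m$ be independent centered Gaussian vectors with the same covariances. Then $\E\|G_j\|^4\le3(\E\|G_j\|^2)^2$, so $\E\|G_j\|^3=O(m^{-3/2})$. Replace the $X_j$ by the $G_j$ one at a time in $\E\Theta(\one\otimes\bar\ba+\sum_jX_j)$. At each step the Taylor terms of order at most two cancel, and the remainder is $O(T^3m^{-3/2})$. The total change is $O(T^3/\sqrt m)$.

Apply this with $m=M$ to~\eqref{eq:Z} and with $m=N$ to~\eqref{eq:psi}. In both cases the Gaussian sum has law $\normal(\mathbf 0,\Sigma)$. Therefore $|\E\Theta(Z)-\E\Theta(\psi_p)|=O(T^3/\sqrt M)$. \qed

\subsection{Consequences}

In the following we take $\gamma=1/2$, and the hardness assumptions are for quantum algorithms with classical input.

An agnostic learner for parities from classical examples distinguishes LPN samples of constant noise rate from uniformly random labels. So does a learner for halfspaces on the hypercube with excess error $1/n$, since every parity has correlation $\Omega(1/\sqrt n)$ with some halfspace~\cite{KKMS08}. By Theorem~\ref{thm:sim}, neither class is agnostically learnable from copies of $\psi_p$ in time $\poly(n,1/\eps)$, unless LPN can be solved in quantum polynomial time.

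For Gaussian halfspaces, apply Theorem~\ref{thm:sim} with $n=bd$ to the class of functions $\av_b\sigma$, where $\sigma$ is a halfspace. A hypothesis $h$ on $\R^d$ is used as the randomized classifier $\av_bh$, by resampling its input within the cell. Replacing a classical example $(\bx,y)$ by $([\bx],y)$ changes $\opt$ by $O(2^{-b/6})$, by Lemma~\ref{lem:disc}. So a $\poly(b,d,1/\eps)$-time learner from quantum examples gives a $\poly(d,1/\eps)$-time quantum learner from classical Gaussian examples. The latter distinguishes independent labels from labels that correlate with a halfspace. By the reduction of~\cite{DKR23}, this contradicts the subexponential hardness of LWE.

\begin{thebibliography}{KNdW26}

\bibitem[AdW18]{AdW18} S.~Arunachalam and R.~de~Wolf. Optimal quantum sample complexity of learning algorithms. \emph{JMLR}, 19, 2018.

\bibitem[AGY20]{AGY20} S.~Arunachalam, A.~B. Grilo, and H.~Yuen. Quantum statistical query learning. arXiv:2002.08240, 2020.

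\bibitem[AHS23]{AHS23} S.~Arunachalam, V.~Havl\'{\i}\v{c}ek, and L.~Schatzki. On the role of entanglement and statistics in learning. In \emph{NeurIPS}, 2023.

\bibitem[BBK+25]{BBK+25} A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell, and E.~Tang. Learning the closest product state. In \emph{STOC}, 2025.

\bibitem[BJ99]{BJ99} N.~H. Bshouty and J.~C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM J. Comput.}, 28(3), 1999.

\bibitem[Cha26]{Cha26} S.~Chatterjee. The quantum learning menagerie (a survey on quantum learning for classical concepts). arXiv:2602.01054, 2026.

\bibitem[CHI+24]{CHI+24} M.~C. Caro, M.~Hinsche, M.~Ioannou, A.~Nietner, and R.~Sweke. Classical verification of quantum learning. In \emph{ITCS}, 2024.

\bibitem[CPF+10]{CPF+10} M.~Cramer, M.~B. Plenio, S.~T. Flammia, et al. Efficient quantum state tomography. \emph{Nature Communications}, 1:149, 2010.

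\bibitem[CSS15]{CSS15} A.~W. Cross, G.~Smith, and J.~A. Smolin. Quantum learning robust against noise. \emph{Phys. Rev. A}, 92, 2015.

\bibitem[DKK+24]{DKK+24} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostically learning multi-index models with queries. In \emph{FOCS}, 2024.

\bibitem[DKN10]{DKN10} I.~Diakonikolas, D.~M. Kane, and J.~Nelson. Bounded independence fools degree-2 threshold functions. In \emph{FOCS}, 2010.

\bibitem[DKPZ21]{DKPZ21} I.~Diakonikolas, D.~M. Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. In \emph{COLT}, 2021. arXiv:2102.04401.

\bibitem[DKR23]{DKR23} I.~Diakonikolas, D.~M. Kane, and L.~Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In \emph{ICML}, 2023. arXiv:2302.06512.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

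\bibitem[DKZ20]{DKZ20} I.~Diakonikolas, D.~M. Kane, and N.~Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. In \emph{NeurIPS}, 2020. arXiv:2006.16200.

\bibitem[Fel10]{Fel10} V.~Feldman. Distribution-specific agnostic boosting. In \emph{ICS}, 2010.

\bibitem[Gan02]{Gan02} M.~I. Ganzburg. Limit theorems for polynomial approximation with Hermite and Freud weights. In \emph{Approximation Theory X}, 2002.

\bibitem[GGK20]{GGK20} S.~Goel, A.~Gollakota, and A.~Klivans. Statistical-query lower bounds via functional gradients. In \emph{NeurIPS}, 2020.

\bibitem[GHK+23]{GHK+23} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.

\bibitem[GKZ19]{GKZ19} A.~B. Grilo, I.~Kerenidis, and T.~Zijlstra. Learning-with-errors problem is easy with quantum samples. \emph{Phys. Rev. A}, 99, 2019.

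\bibitem[JLS18]{JLS18} Z.~Ji, Y.-K. Liu, and F.~Song. Pseudorandom quantum states. In \emph{CRYPTO}, 2018.

\bibitem[KKMS08]{KKMS08} A.~T. Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 37(6), 2008.

\bibitem[KNdW26]{KNdW26} A.~Krivcenko, T.~Nguyen, and R.~de~Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331, 2026.

\bibitem[KOS08]{KOS08} A.~Klivans, R.~O'Donnell, and R.~Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.

\bibitem[LGM25]{LGM25} L.~Lewis, D.~Gilboa, and J.~R. McClean. Quantum advantage for learning shallow neural networks with natural data distributions. Preprint, 2025.

\bibitem[SSV+05]{SSV+05} C.~Sch\"on, E.~Solano, F.~Verstraete, J.~I. Cirac, and M.~M. Wolf. Sequential generation of entangled multiqubit states. \emph{Phys. Rev. Lett.}, 95, 2005.

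\bibitem[Sz\"o09]{Szo09} B.~Sz\"or\'enyi. Characterizing statistical query learning: simplified notions and proofs. In \emph{ALT}, 2009.

\bibitem[Tie23]{Tie23} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In \emph{COLT}, 2023.

\bibitem[TTV09]{TTV09} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

\bibitem[TV26]{TV26} S.~Tikhonov and A.~Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

\bibitem[Zha12]{Zha12} M.~Zhandry. How to construct quantum random functions. In \emph{FOCS}, 2012.

\end{thebibliography}

\end{document}
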